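# Guaranteed Margins for PLATO: Exact Stability Thresholds for the Adaptive Teacher in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-predictive control (MPC) can train a policy without ever handing it the controls. PLATO does this with a teacher that plans against the task cost and pays a penalty, of weight λ, for disagreeing with the learner at the current step only. The evidence that this teacher is safe is empirical. We determine exactly when its stability can be guaranteed on time-invariant linear-quadratic problems, with exact planning and a fixed linear learner that has the expert's covariance. Suppose the learner costs at most $C$ times the optimum from every state. With $n\ge2$ states, the teacher is stable on all such problems if and only if
$$C\le \frac{\cosh^2\big(\frac{\log\lambda}{2n}\big)}{\cos^2\big(\frac{\pi}{2n}\big)} .$$
The counterexamples use two inputs. Thus, for every λ and in high enough dimension, a learner arbitrarily close to optimal can make the teacher diverge. A teacher able to simulate the learner never costs more than the learner. We also find the asymptotically sharp threshold when the dimension is unrestricted and the expert has recovery time $\tau\to\infty$. It tends to $\sec^2(\pi p)$ for $\lambda=\tau^{\pm p}$ with $0<p<1/2$. For fixed λ it is $1+(1+o(1))\pi^2(\pi^2+\log^2\lambda)/\log^2\tau$.

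## I. Introduction

Imitation learning can turn an expensive planner into a fast reactive policy. To perform well over long horizons, the policy should be trained on the states that its own errors lead to. The direct way to reach those states is to execute the policy during training [2], which puts the robot at risk.

PLATO, due to Kahn, Zhang, Levine and Abbeel [1], avoids this by keeping an MPC teacher in control and pulling it toward the learner with a KL penalty. The teacher has no model of the sensors, so it cannot predict the learner's future actions. It therefore applies the penalty greedily, to the current action alone. The analysis in [1] bounds the cost of the final policy when the per-step divergence is $O(1/T^2)$ for horizon $T$. The other main claim, that training is safe, rests on experiments.

It is natural to hope for a theorem here. At $\lambda=0$ the teacher is the optimal controller, and as $\lambda\to\infty$ it becomes the learner. If the learner is already nearly optimal, one expects every teacher in between to behave well.

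We show that this fails even for linear dynamics and quadratic cost, where PLATO's planner is exact, and we find the precise boundary. At $\lambda=1$ with two states, stability is guaranteed exactly when the learner is within a factor of 2 of optimal. With thirteen states, as many as the quadrotor in [1], there is a problem on which a learner within 1.5% of optimal makes the teacher diverge exponentially. The same boundary separates bounded from infinite competitive ratio against a teacher that can simulate the learner. A second theorem replaces the dimension by the expert's recovery time.

## II. Related Work

Guarantees for interactive imitation typically bound the cost of the learned policy [2], [4]. Bounds on the shift between the learner's states and those of a nearby sampling policy have recently been sharpened [5]. These results assume bounded costs, so they do not address divergence of the sampling policy. Per-step interpolation like PLATO's is now also used to distill language models [6], and the myopia of one-step corrections has motivated new safety filters [7].

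In control theory, continuous-time optimal state feedback has guaranteed gain margins [8], while optimal output feedback has none [9]. The set of stabilizing gains is not convex [10]. The closest result to ours is by Li et al. [11], who show that a convex combination of a model-based controller and another stabilizing controller can be unstable. They do not require the second controller to be nearly optimal. We ask how good it must be to rule instability out. To our knowledge, the sharp thresholds below are new.

## III. Preliminaries and Overview

An *instance* has stabilizable dynamics $x^+=A_0x+B_0u$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Its cost is $c(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and its learner has mean action $K_\theta x$. Let $V(x)=x^\top Px$ be the optimal infinite-horizon cost, $K^*$ the optimal (expert) gain, and $H=R+B_0^\top PB_0$. Define
$$A=A_0+B_0K^*,\quad B=B_0H^{-1/2},\quad E=H^{1/2}(K_\theta-K^*),\quad F=A+BE .$$
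We describe an action by its deviation $v=H^{1/2}(u-K^*x)$ from the expert, or by its deviation $w=v-Ex$ from the learner. Then $x^+=Ax+Bv=Fx+Bw$, and the Riccati equation gives
$$V(Ax+Bv)=V(x)+|v|^2-c(x,u). \tag{1}$$
A trajectory of finite cost therefore exceeds the optimum by $\sum_t|v_t|^2$. For the learner this excess is the quadratic form $W(x)=\sum_{t\ge0}|EF^tx|^2$, which satisfies
$$W(x)-W(Fx)=|Ex|^2. \tag{2}$$
We also write $W$ for its matrix, and extend all quadratic forms to Hermitian forms on complex vectors.

The learner is *$C$-optimal* if its cost is at most $C\,V(x)$ from every $x$, that is, $W\preceq(C-1)P$. We take $C>1$ and write $C=\sec^2\omega$ with $0<\omega<\pi/2$. The instance has *recovery time at most τ* if $P\preceq\tau Q$. In that case the expert removes at least a fraction $1/\tau$ of $V$ at each step.

A matrix is *stable* if its spectral radius is below 1, and *exponentially unstable* if it is above 1. Since $Q\succ0$, both $A$ and $F$ are stable for a $C$-optimal learner.

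Section IV reduces the teacher's stability to a question about one transfer function. Section V proves the guarantees, and Section VI builds the matching examples.

## IV. The Greedy Teacher on Linear-Quadratic Problems

### A. Teacher Description

**PLATO's teacher:** The maximum-entropy expert has density proportional to $e^{-|v|^2}$. Its covariance is constant, so the fitting rule of [1] gives the learner the same covariance. The teacher minimizes cost-to-go plus λ times its KL divergence from the learner at the current step. By (1), the part of this objective that depends on the mean action is $|v|^2+\lambda|w|^2$. With $\alpha=\lambda/(1+\lambda)$ and $\beta=1-\alpha$, the minimizer is
$$v=\alpha Ex,\qquad w=-\beta Ex,\qquad x^+=A_\lambda x,\quad A_\lambda:=A+\alpha BE .$$
Additive zero-mean noise does not change the mean dynamics, so we omit it. Stability of the teacher means stability of $A_\lambda$.

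**The clairvoyant teacher:** A teacher that could simulate the learner would minimize $\mathcal O=\sum_t(|v_t|^2+\lambda|w_t|^2)$. Following the learner gives $\mathcal O=W(x_0)$, so this teacher never costs more than the learner. The *competitive ratio* of PLATO's teacher is the supremum over $x_0$ of its value of $\mathcal O$ divided by the minimum.

**Transfer function:** Identify a sequence $(v_t)$ with $\sum_t v_t\zeta^t$. The map from $v$ to $w$ and its inverse are
$$S(\zeta)=I-\zeta E(I-\zeta A)^{-1}B,\qquad S(\zeta)^{-1}=I+\zeta E(I-\zeta F)^{-1}B .$$
Both are analytic on the closed unit disc.

**Lemma IV.1.** *If the teacher is not stable, then $S(\zeta)^{-1}w=-\lambda'w$ for some $|\zeta|=1$, $w\ne0$ and $\lambda'>0$ with $|\log\lambda'|\ge|\log\lambda|$.*

*Proof:* The teacher is stable in both limits $\lambda\to0$ and $\lambda\to\infty$. Moving λ away from 1, we find such a $\lambda'$ with $A_{\lambda'}x=zx$ for some $|z|=1$ and $x\neq0$. Here $Ex\ne0$, because $A$ is stable. Put $w=-Ex/(1+\lambda')$. Then $zx=Fx+Bw$, so $S(1/z)^{-1}w=w+Ex=-\lambda'w$. □

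Instability thus requires $S^{-1}$ to reverse the direction of a vector. For nonzero complex vectors define
$$\rho(a,b)=\log\frac{|a|}{|b|},\qquad \varphi(a,b)=\arccos\frac{\operatorname{Re}\langle a,b\rangle}{|a||b|},\qquad D=\sqrt{\rho^2+\varphi^2}.$$
The angle φ obeys the triangle inequality, and $D$ is the geodesic distance for the length element $|da|/|a|$.

### B. Relationship to Previous Work

Our tools come from model reduction and prediction theory. Removing states one at a time is the method behind the error bounds of Enns [12] and Glover [13] and their relative-error analogue [14]. Pairing the sum and the difference of two trajectories appears in time-domain proofs of such bounds [15]. We use it to track stretching and rotation jointly, which gives the exact constant. Widely separated time scales are the usual way to make these bounds tight. Our dimension-free argument adapts the theory of Helson and Szegő [16], where power weights are the classical examples.

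## V. Theoretical Analysis

We first bound how much stretching and rotation each state can contribute. Let $G=\det(I+P^{-1}W)^{1/n}$, so that $G\le C$.

**Lemma V.1.** *Let $|\zeta|=1$, $w\ne0$ and $v=S(\zeta)^{-1}w$. Then*
$$\cosh\frac{\rho(v,w)}{2n}\le\sqrt G\,\cos\frac{\varphi(v,w)}{2n},$$
*and the inequality is strict if $W\neq0$.*

*Proof:* Choose coordinates with $P=I$ and $W=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$. Let $z=1/\zeta$, and let $\Pi_k$ project onto the first $k$ coordinates. For $0\le k\le n$ define $x_k$ and $v_k$ by
$$zx_k=\Pi_k(Fx_k+Bw),\qquad v_k=Ex_k+w .$$
This system has a unique solution. Indeed, $zx=\Pi_kFx$ implies $W(x)\le W(Fx)$, so $Ex=0$ by (2). Then $|x|\le|Ax|$, and (1) forces $x=0$. Note that $v_0=w$, $v_n=v$, and $Fx_k+Bw=Ax_k+Bv_k$.

Fix $k\geq1$. Let $\mathbf 1_k$ be the $k$th basis vector and ξ the $k$th coordinate of $x_k$. Define μ by
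$$\Pi_k(Fx_{k-1}+Bw)=z(x_{k-1}+\mu\mathbf 1_k).$$
The difference $\Delta=x_k-x_{k-1}$ satisfies $\Pi_kF\Delta=z(\Delta-\mu\mathbf 1_k)$. For $s>0$, the state $\bar x=x_k+sx_{k-1}$ and input $\bar v=v_k+sv_{k-1}$ satisfy $\Pi_k(A\bar x+B\bar v)=z(\bar x+s\mu\mathbf 1_k)$. Both Δ and $\bar x$ have $k$th coordinate ξ. Hence
$$|v_k-v_{k-1}|^2\le\varepsilon_k\big(|\xi|^2-|\xi-\mu|^2\big)\le2\varepsilon_k\operatorname{Re}(\xi^*\mu), \tag{3a}$$
$$|v_k+sv_{k-1}|^2\ge|\xi+s\mu|^2-|\xi|^2\ge2s\operatorname{Re}(\xi^*\mu). \tag{3b}$$
Inequality (3a) is (2) applied to Δ, and (3b) is (1) applied to $(\bar x,\bar v)$. Both use that $\Pi_k$ increases neither $V$ nor $W$. Together they give
$$|v_k-v_{k-1}|^2\le\varepsilon_k|v_k+sv_{k-1}|^2/s .$$
Letting $s\to0$ shows that $v_{k-1}\ne0$ implies $v_k\ne0$. So every $v_k$ is nonzero.

Now take $s=|v_k|/|v_{k-1}|$, and write $\rho_k,\varphi_k$ for the values at $(v_k,v_{k-1})$. The last display becomes $\cosh\rho_k-\cos\varphi_k\le\varepsilon_k(1+\cos\varphi_k)$, or
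$$\cosh^2(\rho_k/2)\le(1+\varepsilon_k)\cos^2(\varphi_k/2). \tag{4}$$
In particular $\varphi_k<\pi$, so $\bar v\ne0$. Since $c$ is positive definite, (3b) is then strict, and so is (4) whenever $\varepsilon_k>0$.

Finally, $\rho(v,w)=\sum_k\rho_k$ and $\varphi(v,w)\le\sum_k\varphi_k$. The function $\log\cosh(\rho/2)-\log\cos(\varphi/2)$ is convex on $\mathbb R\times[0,\pi)$ and increasing in φ. Take logarithms in (4), average over $k$, and apply Jensen's inequality. □

We can now state the main result. For $n\ge2$ let
$$C^*(n,\lambda)=\cosh^2\!\Big(\frac{\log\lambda}{2n}\Big)\Big/\cos^2\!\Big(\frac{\pi}{2n}\Big).$$

**Theorem V.2.** *Let $n\ge2$ and $\lambda>0$.*

*(a) If $C\le C^*(n,\lambda)$, the teacher is stable on every $n$-state instance with a $C$-optimal learner. It is enough that $G\le C^*(n,\lambda)$.*

*(b) If $C>C^*(n,\lambda)$, some instance with $n$ states and two inputs has a $C$-optimal learner and an exponentially unstable teacher.*

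*Proof:* If the teacher is not stable, then $W\neq0$, and Lemma IV.1 gives a pair with $\rho=\log\lambda'$ and $\varphi=\pi$. Lemma V.1 yields $G>C^*(n,\lambda')\ge C^*(n,\lambda)$. This proves (a). Part (b) is proved in Section VI. □

For $n=1$ the same argument shows that the teacher is always stable. For fixed λ and large $n$, the tolerated suboptimality is $C^*-1\sim(\pi^2+\log^2\lambda)/(4n^2)$.

The examples for part (b) use widely separated time scales, so we next bound the recovery time instead of the dimension. We use Nehari's theorem in its vector form [17], [18]. Let $P_+$ keep the nonnegative frequencies of a function on the unit circle.

> If Φ is a bounded $\mathbb C^m$-valued function and $\|P_+(\Phi\psi)\|_2\le\sigma\|\psi\|_2$ for every scalar $\psi\in L^2$ with only negative frequencies, then $|\Phi-\Psi|\le\sigma$ almost everywhere for some bounded Ψ with only nonpositive frequencies.

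**Lemma V.3.** *Let the learner be $\sec^2\omega$-optimal and the recovery time be at most τ. Fix $w\ne0$, and put $f(\zeta)=S(\zeta)^{-1}w$ and $s_0=1/\cosh(\tau^{-1/2})$.*

*(i) If $|\zeta|=1$ and $s_0\le s\le1$, then $D(f(s\zeta),f(\zeta))\le\tan\omega$.*

*(ii) Some bounded anti-analytic $\tilde f$ satisfies $|f-\tilde f|\le|f|\sin\omega$ throughout the disc.*

*(iii) If $|\zeta|=1$, then $|\rho(f(\zeta),w)|\le\frac\omega\pi\log(9\tau)+2\tan\omega$.*

*Proof:* Note that $f$ has no zeros on the closed disc, and that $f(0)=w$.

(i) Let $z=1/\zeta$. For $r\ge1$ put $x=(rzI-F)^{-1}Bw$ and $v=Ex+w=f(\zeta/r)$. Since $Ax+Bv=rzx$ and $c\ge V(x)/\tau$, equation (1) gives $V(x)\le\tau|v|^2$. Differentiating in $r$ gives $Fx'=z(rx'+x)$. By (2) and completion of the square in $x'$, for $r>1$,
$$|v'|^2=W(x')-W(rx'+x)\le\frac{W(x)}{r^2-1}\le\frac{\tau\tan^2\omega}{r^2-1}\,|v|^2 .$$
So the integral of $|v'|/|v|$ over $1\le r\le1/s_0$ is at most $\tan\omega$.

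(ii) Drive the system by any square-summable sequence $(w_t)$ supported on $t<0$. Split the resulting sequence $v$ into its past $v_-$ and its future $v_+$. Summing (1) gives $V(x_0)\le\|v_-\|^2$. Hence $\|v_+\|^2=W(x_0)\le\tan^2\omega\,\|v_-\|^2$, that is, $\|v_+\|\le\|v\|\sin\omega$.

Let $q$ be a scalar outer function with $|q|=|f|$ on the circle. Both $q$ and $1/q$ are bounded and analytic. If ψ has only negative frequencies, so does the input $w\psi/\bar q$. Its response $f\psi/\bar q$ has norm $\|\psi\|_2$. Nehari's theorem therefore applies to $\Phi=f/\bar q$ with $\sigma=\sin\omega$, and $\tilde f=\bar q\Psi$ satisfies the claim on the circle.

The claim is equivalent to
$$\cos^2\omega\,|f|^2+|\tilde f|^2\le2\operatorname{Re}h,\qquad h:=\sum_i f_i\,\overline{\tilde f_i}.$$
The left side is bounded and subharmonic, and $h$ is bounded and analytic. So the inequality extends to the disc.

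(iii) By (ii), $h/|f|^2$ lies within $\sin\omega$ of 1. Thus $|\arg h|\le\omega$, and $h^{\pi/(2\omega)}$ has nonnegative real part. The Schwarz lemma, applied to this function and to its reciprocal, gives
$$\Big|\log\frac{|h(s_0\zeta)|}{|h(0)|}\Big|\le\frac{2\omega}{\pi}\log\frac{1+s_0}{1-s_0},\qquad \frac{1+s_0}{1-s_0}=\coth^2\frac1{2\sqrt\tau}\le9\tau. \tag{5}$$
Replacing $|h|$ by $|f|^2$ adds at most $\log\frac{1+\sin\omega}{1-\sin\omega}\le2\tan\omega$. Halve the resulting bound and add (i). □

Let $C_\tau(\lambda)$ be the infimum of those $C$ for which some instance, of any dimension and with recovery time at most τ, has a $C$-optimal learner and a teacher that is not stable.

**Theorem V.4.** *(a) With recovery time at most τ and a $\sec^2\omega$-optimal learner, the teacher is stable whenever*
$$|\log\lambda|>\frac\omega\pi\log(9\tau)+2\tan\omega .$$

*(b) Suppose $|\log\lambda|<\frac12\log\tau$ and*
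$$C>\cosh^2\!\Big(\frac{\pi^2}{\log\tau}\Big)\Big/\cos^2\!\Big(\frac{\pi\log\lambda}{\log\tau}\Big).$$
*Then some two-input instance with recovery time at most τ has a $C$-optimal learner and an exponentially unstable teacher.*

*(c) For fixed $0<p<1/2$ and fixed $\lambda>0$, as $\tau\to\infty$,*
$$C_\tau(\tau^{\pm p})\to\sec^2(\pi p),\qquad \big(C_\tau(\lambda)-1\big)\log^2\tau\to\pi^2(\pi^2+\log^2\lambda).$$

*Proof:* Part (a) follows from Lemmas IV.1 and V.3(iii). Part (b) is proved in Section VI. Together they give the first limit in (c), and (b) gives the upper bound in the second.

For the lower bound, choose instances whose teachers are not stable and for which $\tan^2\omega\le C_\tau(\lambda)-1+1/\tau$. Then $\omega\to0$. Lemma IV.1 provides $w$ and a unit $\zeta_0$ with
$$D(f(0),f(\zeta_0))\ge\sqrt{\pi^2+\log^2\lambda}.$$

Fix $r\in(0,1)$. Put $\ell=\log\frac{1+r}{1-r}$, the hyperbolic distance from 0 to $r$, and $k(\zeta)=r\bar\zeta/(1-r\bar\zeta)$. All norms use normalized measure on the circle. The function $f-f(0)$ is the positive-frequency part of $f-\tilde f$. So $\|f-f(0)\|_2\le\|f\|_2\sin\omega$, which gives $\|f-f(0)\|_2\le|f(0)|\tan\omega$. It follows that
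$$|f(r)-f(0)|=\Big|\int(f-\tilde f)\,k\Big|\le|f(0)|\sin\omega\,\big(\|k\|_1+\|k\|_2\tan\omega\big).$$
Hence $D(f(0),f(r))\le(1+o(1))\,\omega\|k\|_1$, where the $o(1)$ depends only on ω and $r$.

This estimate used only property (ii), which is preserved by automorphisms of the disc. It therefore holds for any two points at hyperbolic distance ℓ. By (5), $\lceil\log(9\tau)/\ell\rceil$ such steps along the radius toward $\zeta_0$ reach modulus at least $s_0$. Part (i) of the lemma covers the rest of the radius. Thus
$$\sqrt{\pi^2+\log^2\lambda}\le(1+o(1))\,\frac{\|k\|_1}{\ell}\,\omega\log\tau+o(1).$$
As $r\to1$ we have $\|k\|_1\sim\frac1\pi\log\frac1{1-r}\sim\ell/\pi$. So $\liminf\omega\log\tau\ge\pi\sqrt{\pi^2+\log^2\lambda}$, as required. □

The same estimates compare costs. Let $\Lambda=\max_{|\zeta|=1}\|S(\zeta)^{-1}\|$. Lemmas V.1 and V.3 give
$$\Lambda\le\min\big\{(\sec\omega+\tan\omega)^{2n},\ (9\tau)^{\omega/\pi}e^{2\tan\omega}\big\}.$$

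**Corollary V.5.** *(a) For $n\ge2$, the worst competitive ratio over $n$-state instances with $C$-optimal learners is finite if $C<C^*(n,\lambda)$ and infinite if $C>C^*(n,\lambda)$.*

*(b) For every $x_0$ and every horizon $T$, the imitation loss $\sum_{t<T}|Ex_t|^2$ on the learner's trajectory is at most $(\alpha+\beta\Lambda)^2$ times that on the teacher's.*

*Proof:* Let $e^*=(EA^tx_0)_{t\ge0}$. Every control sequence from $x_0$ satisfies $w=Sv-e^*$. The teacher's errors $e=(Ex_t)$ therefore satisfy $(\beta I+\alpha S)e=e^*$, and its objective is $\alpha\|e\|^2$.

(a) Let Γ be the supremum of $\max(|a|,|b|)/|\beta a+\alpha b|$ over nonzero pairs with $\cosh\frac{\rho}{2n}\le\sqrt C\cos\frac{\varphi}{2n}$. This ratio depends only on $(\rho,\varphi)$, which ranges over a compact set. The denominator vanishes only at $(\log\lambda,\pi)$, so Γ is finite when $C<C^*$.

The teacher is then stable, so $M=(\beta I+\alpha S)^{-1}$ is analytic on the closed disc. Lemma V.1 gives $\|M\|\le\Gamma$ and $\|MS\|=\|SM\|\le\Gamma$ on the circle. For any competing sequence $(v,w)$ we have $e=M(Sv-w)$, so
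$$\alpha\|e\|^2\le\alpha\Gamma^2(\|v\|+\|w\|)^2\le\Gamma^2(\|v\|^2+\lambda\|w\|^2).$$
For $C>C^*$, take the instance of Theorem V.2(b). A finite objective would force $x_t\to0$, because $A$ is stable. So the teacher's objective is infinite for some $x_0$.

(b) The learner's errors are $S^{-1}e^*=(\alpha I+\beta S^{-1})e$. This operator is causal and has norm at most $\alpha+\beta\Lambda$. □

For learner errors of order one, the hypothesis in [1] calls for λ of order $T$. In the present setting, any $\lambda\ge\Lambda$ makes the on-policy loss at most four times the training loss, at every horizon.

## VI. Examples

We construct triples $(A,B,E)$ and then turn them into instances. For a triple with $A$ and $F=A+BE$ stable, let $Y=\sum_{t\ge0}A^tBB^\top(A^\top)^t$ and define $W$ as before. Let $\varepsilon(A,B,E)$ be the spectral radius of $YW$. Equivalently, it is the supremum of $W(x_0)$ over states reached from rest by past inputs with $\sum_{t<0}|v_t|^2\le1$.

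**Lemma VI.1.** *Let $\varepsilon(A,B,E)<C-1$ and $0<\gamma\le1$. Some instance of the same dimensions has a $C$-optimal learner, satisfies $Q\succeq(1-\gamma^2)P$, and has teacher matrix $\gamma(A+\alpha BE)$.*

*Proof:* Let $Y_\eta=AY_\eta A^\top+BB^\top+\eta I$, and set $P=Y_\eta^{-1}$ and $V(x)=x^\top Px$. For small $\eta>0$ we have $W\preceq(C-1)P$. The matrix $[P^{1/2}AP^{-1/2},\,P^{1/2}B]$ has norm below 1. So the form
$$c=V(x)+|v|^2-V(\gamma Ax+Bv)$$
is positive definite and at least $(1-\gamma^2)V(x)$. Completing the square in $v$ gives $c=x^\top Qx+u^\top Ru$, where $u=v+K^*x$ for some $K^*$. Here $Q,R\succ0$ and $Q\succeq(1-\gamma^2)P$.

Take the plant $x^+=(\gamma A-BK^*)x+Bu$. The definition of $c$ is its Bellman identity, so $V$ is the optimal cost, $K^*$ is the optimal gain, and $H=I$. The learner $K^*+\gamma E$ has closed loop $\gamma F$ and excess cost at most $W$. □

**Fixed dimension (Theorem V.2(b)):** We reverse a vector in $n$ equal turns, each on a much slower time scale than the one before. In $\mathbb R^2$ put
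$$v_k=\lambda^{k/n}\Big(\cos\frac{k\pi}n,\ \sin\frac{k\pi}n\Big),\qquad k=0,\dots,n .$$
We claim that for each $k$ there is a $k$-state triple with $A,F$ stable and $\varepsilon<C-1$, together with a state $x$ such that
$$x=Ax+Bv_k,\qquad Ex=v_k-v_0. \tag{6}$$

For $k=0$ take the empty system. Given the triple for $k-1$, let $b$ be the unit vector bisecting the angle between $v_{k-1}$ and $v_k$. Set $d=v_k-v_{k-1}$, $a=b^\top v_k>0$ and $a'=b^\top v_{k-1}>0$. For small $\delta>0$ define
$$\hat A=\begin{bmatrix}A&-\sqrt\delta\,Bd\\0&1-\delta a\end{bmatrix},\qquad \hat B=\begin{bmatrix}B\\\sqrt\delta\,b^\top\end{bmatrix},\qquad \hat E=\begin{bmatrix}E&\sqrt\delta\,d\end{bmatrix}.$$
Then
$$\hat F=\hat A+\hat B\hat E=\begin{bmatrix}F&0\\\sqrt\delta\,b^\top E&1-\delta a'\end{bmatrix}.$$
Both $\hat A$ and $\hat F$ are block triangular and stable. The state $(x,\delta^{-1/2})$ satisfies (6) for $k$.

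The Lyapunov equations for $\hat Y$ and $\hat W$ give
$$\hat Y_{22}=\frac1{2a-\delta a^2},\qquad \hat Y_{12}=(1-\delta a)\big(A\hat Y_{12}-\sqrt\delta\,Bd\,\hat Y_{22}\big)+\sqrt\delta\,Bb,$$
$$\hat W_{22}=\frac{|d|^2}{2a'-\delta a'^2},\qquad \hat W_{12}=(1-\delta a')\big(F^\top\hat W_{12}+\sqrt\delta\,E^\top b\,\hat W_{22}\big)+\sqrt\delta\,E^\top d .$$
Since $I-A$ and $I-F$ are invertible, both off-diagonal blocks are $O(\sqrt\delta)$. The upper-left blocks then solve the old Lyapunov equations up to $O(\delta)$, so they tend to $Y$ and $W$. As $\delta\to0$, the new value of ε therefore tends to the larger of the old value and
$$\frac{|d|^2}{4aa'}=\frac{\cosh\frac{\log\lambda}{n}-\cos\frac\pi n}{1+\cos\frac\pi n}=C^*(n,\lambda)-1 .$$
Both are below $C-1$, so a small δ completes the induction.

At $k=n$ we have $v_n=-\lambda v_0$. Thus (6) gives $x\ne0$, $\alpha Ex=v_n$ and $(A+\alpha BE)x=x$. Multiply $A$ and $B$ by $1+\eta$ for a small $\eta>0$. By continuity, $A$ and $F$ stay stable and $\varepsilon<C-1$ still holds, while the teacher acquires the eigenvalue $1+\eta$. Apply Lemma VI.1 with $\gamma=1$. □

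**Fixed recovery time (Theorem V.4(b)):** We now spread the turn continuously over the available time scales. We use one complex input, which is two real inputs. Put
$$L=\log\tau,\quad \gamma=\sqrt{1-1/\tau},\quad \nu=\frac{\log\lambda+i\pi}{L},\quad \sec\omega_0=\frac{\cosh(\pi^2/L)}{\cos(\pi\log\lambda/L)} .$$
Fix $\kappa\in(\gamma,1)$ and let $S_0(\zeta)=(1-\kappa\zeta)^\nu$, with the principal branch. It has no zeros on the closed disc, and $S_0(\gamma^2/\kappa)=\tau^{-\nu}=-1/\lambda$.

On the circle let $g(\zeta)=(1-\kappa\bar\zeta)^{-\nu}\cos\omega_0$, which has only nonpositive frequencies. Then $gS_0=e^{X+iZ}\cos\omega_0$, where $X+iZ=2i\nu\arg(1-\kappa\zeta)$. Thus $|X|\le\pi^2/L$ and $|Z|\le\pi|\log\lambda|/L$, and
$$|1-gS_0|^2=\sin^2\omega_0+2e^X\cos\omega_0\,(\cos\omega_0\cosh X-\cos Z)\le\sin^2\omega_0 .$$

Choose $\omega_1>\omega_0$ with $\sec^2\omega_1<C$. The Taylor polynomials $S_N$ of $S_0$ converge uniformly on the closed disc. For large $N$, three properties hold:

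- $S_N$ has no zeros on the closed disc.
- $|1-gS_N|\le\sin\omega_1$ on the circle.
- By Hurwitz's theorem, $\beta+\alpha S_N$ has a zero of modulus less than γ.

Realize $S_N$ by the shift register $x_t=(v_{t-1},\dots,v_{t-N})$, with $E$ chosen so that $v-Ex=S_Nv$. Then $A$ is nilpotent, $\det(I-\zeta F)=S_N(\zeta)$, and
$$\det\big(I-\zeta(A+\alpha BE)\big)=\beta+\alpha S_N(\zeta).$$
So $F$ is stable, and $\gamma(A+\alpha BE)$ is exponentially unstable.

It remains to bound ε. Continue any past input $v_-$ by following the learner from time 0. Then $w=S_Nv$ is supported on $t<0$, and so is $gw$. Hence $v_+=P_+((1-gS_N)v)$ and $\|v_+\|\le\|v\|\sin\omega_1$. This gives
$$W(x_0)=\|v_+\|^2\le\tan^2\omega_1\,\|v_-\|^2 ,$$
so $\varepsilon<C-1$. Identify $\mathbb C$ with $\mathbb R^2$ and apply Lemma VI.1, noting that $1-\gamma^2=1/\tau$. □

**Comparison with DAgger's mixture:** Suppose that an independent coin selects the expert with probability β at each step, and the learner otherwise. The mean state then evolves by $\beta A+\alpha F=A_\lambda$. Both families of examples therefore give this mixture infinite expected cost from some initial state. Executing the learner alone costs at most $C$ times the optimum.

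## VII. Discussion

We have determined how far PLATO's empirical safety can be turned into a stability guarantee on linear-quadratic problems. Keeping the task cost in the teacher's objective is not enough. At every step the greedy teacher plans as though the penalty will vanish at the next step, and it never does. For a fixed weight λ, the suboptimality that can be tolerated in the worst case shrinks like $1/n^2$ in the dimension, or like $1/\log^2\tau$ in the recovery time.

The results also show how to avoid the failure in this setting. One can choose λ large or small enough to satisfy Theorem V.2(a) or V.4(a). Alternatively, one can charge for disagreement along the whole plan. That requires a model of the learner's future actions, such as the local linearizations used by MPC-guided policy search [3].

Our examples are worst cases, and they do not show that the quadrotor tasks of [1] are affected. They hold the learner fixed, as in one round of data collection, and we do not claim that regression produces these particular learners. The exact threshold for a single input, and the threshold when $n$ and τ are bounded together, remain open.
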